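# DEGREES OF FREEDOM OF NONRECURSIVE GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

The normal model of a chain graph has one degree of freedom for each missing edge, or $k^2$ for each missing edge if every vertex carries $k$ variables. We ask what becomes of this rule for Koster's reciprocal graphs, which allow feedback. The model is the set of all nonsingular centered normal distributions with the global Markov property, and its number of degrees of freedom is its codimension. For scalar variables and cycle components of at most two vertices there is a combinatorial formula, but comparing the number with a given bound is NP-complete. With a single feedback component of three vertices the problem is complete for the existential theory of the reals. For the latter graphs it is undecidable whether the factor $k^2$ is correct for all $k$, and the quadratic growth rate cannot be computed. These two results use the theorem MIP\* = RE. The hardness for three vertices and the uncomputability of the growth rate persist when only faithful distributions are counted.

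**1. Introduction.** One attraction of graphical models is that the size of a model can be seen in its picture. In a covariance selection model [Dempster (1972)], and more generally in a normal chain graph model [Frydenberg (1990)], each missing edge removes one parameter. If every vertex stands for $k$ measurements [cf. Kolar, Liu and Xing (2014)], the count is multiplied by $k^2$. Koster (1996) extended the global Markov property to reciprocal graphs, in which causal cycles may occur. He showed, as did Spirtes (1995) for directed graphs, that it holds for normal simultaneous equations systems with uncorrelated errors and suitably structured exogenous variables.

Two models thus belong to a path diagram: the set $\mathscr P$ of distributions generated by the equations and the larger set $\mathscr P^*$ of all normal distributions with the Markov property. Koster (1996), Section 7, distinguishes them by an example in which the first has one degree of freedom and the second has none. The dimension of $\mathscr P$ is the generic rank of a Jacobian, and it has received attention [Drton (2018) and Améndola, Dettling, Drton, Onori and Wu (2020)]. The corresponding question for $\mathscr P^*$ does not seem to have been raised. *How many degrees of freedom does the Markov property of a reciprocal graph have?*

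Let $\mathrm{df}_k(G)$ be the codimension of the normal $G$-Markov model with $k$ variables at each vertex, and write $\mathrm{df}=\mathrm{df}_1$. Let $\mathscr D_p$ be the class of directed graphs in which one cycle component (strongly connected component) has $p$ vertices and all others are single vertices. Our answer has three parts.

1. If no cycle component has more than two vertices, $\mathrm{df}(G)$ is given by a formula. Deciding whether $\mathrm{df}(G)\le t$ is then NP-complete, already in $\mathscr D_2$.
2. For general reciprocal graphs this problem is complete for the existential theory of the reals, already in $\mathscr D_3$.
3. No algorithm decides whether a graph in $\mathscr D_3$ obeys the rule
$$\mathrm{df}_k(G)=k^2\,\mathrm{df}(G)\qquad\text{for all }k\ge1.\tag{1.1}$$

Normal conditional independence models are known to be capable of irregular behavior. Drton and Xiao (2010) found the singular ones on four variables. Boege, Kahle, Kretschmer and Röttger (2023) studied the geometry of models with zeros in both the covariance matrix and its inverse. Closest to our second result is Boege (2021), who encoded real polynomial systems by lists of independence *and dependence* statements. Here there are no dependence statements to exclude degenerate solutions, and the independence statements must all come from one graph. The main task is therefore to make the solutions of interest have the largest dimension. Tools taken from graph theory and from the foundations of quantum mechanics are credited where they are used.

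In Section 2 the model is described by orthogonal representations of graphs. Section 3 treats feedback between two vertices. Section 4 contains the central construction, which shows that with three vertices the degrees of freedom measure the best packing of orthogonal subspaces. It is applied to scalar variables in Section 5 and to vector variables in Section 6. Section 7 examines what changes if only faithful distributions are counted, and Section 8 lists what we could not settle.

**2. The normal model of a reciprocal graph.** We use the terminology of Koster (1996). A graph $G=(V,E)$ has undirected edges and arrows, and $\alpha\rightleftarrows\beta$ is allowed. Its *path components* are the connected components formed by the undirected edges. It is *reciprocal* if no arrow joins two vertices of one path component, and *directed* if it has only arrows.

Paths follow arrows forward and undirected edges either way. The set $\mathrm{an}(a)$ consists of $a$ and all vertices with a path to $a$, and $a$ is *anterior* if $\mathrm{an}(a)=a$. The *cycle components* are the classes of mutually reachable vertices. In a *chain graph* each of them is a path component. The boundary $\mathrm{bd}(a)$ consists of the vertices outside $a$ with an arrow or undirected edge into $a$, and $\mathrm{cl}(a)=a\cup\mathrm{bd}(a)$. The *moral graph* $G^m$ is obtained by completing the boundary of each path component and dropping directions. A distribution is *$G$-Markov* if $a\perp b\mid s$ whenever $s$ separates $a$ and $b$ in $(G_{\mathrm{an}(a\cup b\cup s)})^m$, where $G_a$ denotes the subgraph induced by $a$.

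We need two facts from Koster (1996), Propositions 2.4, 2.8 and 2.9.

- (K1) If $a\subseteq b$ are anterior, $(G_a)^m$ is a subgraph of $(G_b)^m$.
- (K2) The cycle components have a listing $c_1,c_2,\dots$ such that $b_i=c_1\cup\dots\cup c_i$ is anterior and $\mathrm{bd}(c_i)$ separates $c_i$ from $b_i\setminus\mathrm{cl}(c_i)$ in $(G_{b_i})^m$.

Let each $X_\alpha$ take values in $\mathbb R^k$. Let $\mathscr P_k^*(G)$ be the set of nonsingular centered normal $G$-Markov distributions, identified with their covariance matrices. This set is semialgebraic, and we put
$$\mathrm{df}_k(G)=\binom{k|V|+1}{2}-\dim\mathscr P_k^*(G).$$
At smooth points of maximal dimension, this is the number of degrees of freedom of the likelihood ratio test against the saturated model [cf. Drton (2009)].

We use three standard properties of semialgebraic dimension [Basu, Pollack and Roy (2006)]. It is computable. The dimension of a finite union is the largest dimension of its members. A semialgebraic surjection whose fibers all have dimension $e$ lowers dimension by $e$.

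For an undirected graph $\Gamma$, let $R_{d,k}(\Gamma)$ be the set of families $(Q_i)_{i\in V(\Gamma)}$ of real $d\times k$ matrices such that
$$Q_i'Q_j=0\qquad\text{for every edge }\{i,j\}\text{ of }\Gamma .$$
For $k=1$ these are the orthogonal representations of the complement of $\Gamma$ [Lovász, Saks and Schrijver (1989)]. Zero vectors are allowed. Isolated vertices do not affect the codimension of $R_{d,k}(\Gamma)$.

For a cycle component $c$, let $\Gamma_c$ be the graph on $\mathrm{cl}(c)$ that joins two vertices when they are *not* adjacent in $(G_{\mathrm{an}(c)})^m$. Put $d=k|c|$. We regard $Q=(Q_\alpha)_{\alpha\in\mathrm{cl}(c)}$ as one matrix with $d$ rows, and write $Q_c$ for its square submatrix of blocks indexed by $c$. If $Q_c$ is nonsingular, then
$$f_Q(x)=(2\pi)^{-d/2}\,|\det Q_c|\,\exp\bigl(-\tfrac12\|Qx_{\mathrm{cl}(c)}\|^2\bigr)$$
is a conditional density for $X_c$ given $X_{\mathrm{bd}(c)}$. Under any nonsingular centered normal distribution that conditional density has this form, with $Q$ unique up to an orthogonal left factor. Define
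$$R_c=\{Q\in R_{d,k}(\Gamma_c)\mid\det Q_c\ne0\},$$
and let $\gamma_k(c)$ be its codimension among all matrices of the same size. Finally, put
$$\nu(G)=\binom{|V|}2-\sum_c\left[\binom{|c|}2+|c|\,|\mathrm{bd}(c)|\right].$$
The next theorem rests on the normal case of the factorization in Koster (1996), Theorem 3.4. We give a direct proof, since our variables are vectors.

**THEOREM 2.1.** Let $G$ be a reciprocal graph. The densities in $\mathscr P_k^*(G)$ are exactly the products $\prod_c f_{Q^{(c)}}$ over the cycle components, with $Q^{(c)}\in R_c$. Moreover,
$$\mathrm{df}_k(G)=k^2\nu(G)+\sum_c\gamma_k(c).\tag{2.1}$$

PROOF. For an anterior set $a$, let $K^a$ be the inverse covariance matrix of $X_a$, padded with zeros.

Suppose the distribution is $G$-Markov. Then $K^a_{\alpha\beta}=0$ whenever $\alpha\neq\beta$ are not adjacent in $(G_a)^m$. By (K2) the density is $\prod_c p_{c|\mathrm{bd}(c)}$, and $p_{c|\mathrm{bd}(c)}=p_a/p_{a\setminus c}$ for $a=\mathrm{an}(c)$. Write this conditional density as $f_Q$. Comparing exponents gives
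$$Q_\alpha'Q_\beta=K^a_{\alpha\beta}-K^{a\setminus c}_{\alpha\beta}.$$
The set $a\setminus c$ is anterior, so by (K1) both terms vanish on the edges of $\Gamma_c$. Hence $Q\in R_c$.

Conversely, a product of the stated form is a normal density whose factors are its conditional densities. Let $b$ be anterior. Integrating out the components outside $b$ in reverse order gives
$$K^b=\sum_{c\subseteq b}(Q^{(c)})'Q^{(c)},$$
with each term padded by zeros. By (K1), each term vanishes at the pairs that are not adjacent in $(G_b)^m$. Thus $p_b$ factorizes over the cliques of $(G_b)^m$, and separation in that graph implies conditional independence. This is the $G$-Markov property.

The fibers of this parametrization are products of orthogonal groups, with a factor of dimension $\binom d2$ for each $c$. So $c$ contributes
$$d\,k|\mathrm{cl}(c)|-\gamma_k(c)-\binom d2=|c|\binom{k+1}2+k^2\left[\binom{|c|}2+|c|\,|\mathrm{bd}(c)|\right]-\gamma_k(c)$$
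to the dimension. Summing over $c$ yields (2.1). $\square$

REMARK 2.1. By a *system* on a directed graph we mean scalar equations $X=BX+\varepsilon$, where $B$ is supported on the arrows, $I-B$ is nonsingular and $\varepsilon\sim N(0,\Psi)$ with $\Psi$ diagonal and positive definite. For a system, $Q^{(c)}$ can be taken to consist of the rows of $\Psi^{-1/2}(I-B)$ indexed by $c$. The required pairs of columns are then orthogonal because their supports are disjoint. The Markov property asks only for the orthogonality.

**COROLLARY 2.2.** (i) If the cycle component $c$ is a path component, then $\gamma_k(c)=k^2|E(\Gamma_c)|$. In particular, chain graphs satisfy (1.1).

(ii) If no edge of $\Gamma_c$ meets $c$, then $\gamma_k(c)$ is the codimension of $R_{k|c|,k}(\Gamma_c)$.

PROOF. In (i) the boundary is complete in the moral graph, so every edge of $\Gamma_c$ meets $c$. Up to its orthogonal factor, $Q$ is described by the positive definite matrix $Q_c'Q_c$ and the arbitrary matrix $Q_c'Q_{\mathrm{bd}(c)}$. Each edge sets $k^2$ of these coordinates to zero, and none of them is a diagonal entry. In (ii) the block $Q_c$ varies independently of the others. $\square$

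EXAMPLE 1. Take $Y_1\rightleftarrows Y_2$, with arrows $X_0\to Y_2$ and $X_i\to Y_1$ for $1\le i\le q$. The case $q=1$ is Example 3 of Koster (1996). Here $\nu(G)=\binom{q+1}2$, and for $c=\{Y_1,Y_2\}$ the edges of $\Gamma_c$ join $X_0$ to the other $X_i$. The $2k\times k$ matrices $Q_0$ of rank $r$ have codimension $(k-r)(2k-r)$. Each of them imposes $kr$ linear conditions on every other $Q_i$. Hence
$$\gamma_k(c)=\min_{0\le r\le k}\,[(k-r)(2k-r)+qkr].$$
For $q=1$ we obtain $\mathrm{df}_k=2k^2$. So (1.1) holds, although this graph is not Markov equivalent to a chain graph [Koster (1996), Proposition 5.4]. For $q=2$ we obtain $\mathrm{df}_k=5k^2-\lfloor k^2/4\rfloor$, and (1.1) fails. For $q\ge3$ we have $\gamma_k(c)=2k^2$, and (1.1) holds again.

Any $p$-colorable graph can occur as $\Gamma_c$, apart from isolated vertices, with $|c|=p$.

**LEMMA 2.3.** From an undirected graph $\Gamma$ and a proper coloring of it with colors $1,\dots,p$, where $p\ge2$, one can construct in polynomial time a graph $G=G(\Gamma)\in\mathscr D_p$ such that, for all $k$,
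$$\mathrm{df}_k(G)=k^2\bigl(\nu(G)+p|V(\Gamma)|\bigr)-\dim R_{pk,k}(\Gamma).$$

PROOF. The vertices of $G$ are those of $\Gamma$, a vertex $z_{ij}$ for each nonadjacent pair $\{i,j\}$ of $\Gamma$, and vertices $y_1,\dots,y_p$. The arrows are:

- $y_l\rightleftarrows y_{l'}$ for all $l\ne l'$;
- $i\to y_l$ when $i$ has color $l$;
- $i\to z_{ij}\leftarrow j$, and $z_{ij}\to y_l$ for all $l$.

The only cycle component with more than one vertex is $c=\{y_1,\dots,y_p\}$, and $\mathrm{cl}(c)=V$. In $G^m$ each $y_l$ and each $z_{ij}$ is adjacent to all other vertices. Two vertices of $\Gamma$ have a common child exactly when they are nonadjacent in $\Gamma$. So $\Gamma_c$ is $\Gamma$ together with isolated vertices. For the other components the graph $\Gamma_c$ has no edges. Apply (2.1) and Corollary 2.2(ii). $\square$

REMARK 2.2. Suppose every color is used. If two systems on $G(\Gamma)$ with nonzero coefficients have the same distribution, the orthogonal factors relating them preserve every coordinate axis. Positivity of the diagonal of $\Psi^{-1/2}(I-B)$ then makes them identity matrices. So $\dim\mathscr P=|V|+|E|$ for these graphs, and all the difficulty in the scalar results below lies in the difference $\dim\mathscr P^*-\dim\mathscr P$.

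**3. Feedback between two vertices.** Let $\kappa(\Gamma)$ be the number of connected components of $\Gamma$, and put
$$\sigma(\Gamma)=\max_{T\subseteq V(\Gamma)}\,[\kappa(\Gamma-T)-|T|].$$
The description of $R_{2,1}(\Gamma)$ used in the next proof is due to Herzog, Macchia, Saeedi Madani and Welker (2015). The quantity $\sigma$ is closely related to toughness, whose hardness for bipartite graphs was shown by Kratsch, Lehel and Müller (1996). We include the short arguments that we need.

**THEOREM 3.1.** Consider reciprocal graphs whose cycle components have at most two vertices. For these graphs $\mathrm{df}(G)=\nu(G)+\sum_c\gamma_1(c)$, where
$$\gamma_1(c)=\begin{cases}|E(\Gamma_c)|,&\text{if $c$ is a path component},\\ |\mathrm{cl}(c)|-\sigma(\Gamma_c),&\text{if $c$ is a pair }\alpha\rightleftarrows\beta.\end{cases}$$
Deciding whether $\mathrm{df}(G)\le t$ is NP-complete, both for this class and for $\mathscr D_2$.

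PROOF. The first case is Corollary 2.2(i). In the second case, every vertex of $\mathrm{bd}(c)$ is adjacent to both $\alpha$ and $\beta$ in the moral graph. The parents of $\alpha$ are mutually adjacent there, and so are the parents of $\beta$. Hence $\Gamma_c$ is bipartite and Corollary 2.2(ii) applies.

Let $\Gamma$ be bipartite, and consider the points of $R_{2,1}(\Gamma)$ whose zero vectors are exactly those indexed by $T$. In each component of $\Gamma-T$, the vectors of one color lie on a common line and those of the other color on its perpendicular. The line and the nonzero vectors on the two lines are otherwise arbitrary. These points form a manifold of dimension $|V(\Gamma)|-|T|+\kappa(\Gamma-T)$. Therefore
$$\dim R_{2,1}(\Gamma)=|V(\Gamma)|+\sigma(\Gamma).\tag{3.1}$$
This proves the formula. The sets $T$ serve as certificates, so the problem is in NP.

For hardness we reduce from the independent set problem. Given an undirected graph $H$, take a hexagon with opposite vertices $u_i,v_i$ for each $i\in V(H)$. Add the edges $\{u_i,v_j\}$ and $\{u_j,v_i\}$ for each edge $\{i,j\}$ of $H$. The resulting graph $\Gamma$ is bipartite. We claim that $\sigma(\Gamma)$ is the independence number of $H$.

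If $J$ is independent, let $T=\{u_i,v_i\mid i\notin J\}$. Then $\kappa(\Gamma-T)=|J|+|T|$. Conversely, let $T$ be arbitrary. A hexagon that loses $j\ge1$ vertices falls into at most $j$ pieces. So at most $|T|$ components of $\Gamma-T$ contain no intact hexagon. Choosing an intact hexagon from each of the other components gives an independent set of $H$. This proves the claim, and Lemma 2.3 and (3.1) complete the reduction. $\square$

**4. Feedback among three vertices and packings of subspaces.** Let $H$ be a nonempty undirected graph with positive integer weights $w_i$ on its vertices. A *packing* of $H$ in $\mathbb R^d$ is a family of linear subspaces $U_i\subseteq\mathbb R^d$ such that $U_i\perp U_j$ for all edges $\{i,j\}$. Its *value* is $\sum_iw_i\dim U_i$, and $\pi_d(H,w)$ is the largest value. These are real, weighted versions of the projective packings of Roberson (2013).

An independent set $J$ gives the packing with $U_i=\mathbb R^d$ on $J$ and $U_i=0$ elsewhere. Writing $w(J)=\sum_{i\in J}w_i$, we therefore have
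$$\Delta_d:=\pi_d(H,w)-d\,w(J)\ge0.$$
The next result shows that a single graph in $\mathscr D_3$ registers this excess for all $d=3k$ at once.

**PROPOSITION 4.1.** From $(H,w)$ and an independent set $J$, possibly empty, one can construct a graph $G\in\mathscr D_3$ and integers $g$ and $n\ge1$ such that, for all $k\ge1$,
$$0\le \mathrm{df}_k(G)-\bigl(gk^2-10nk\,\Delta_{3k}\bigr)\le 9nk^2\tag{4.1}$$
and
$$\mathrm{df}_k(G)\le gk^2.\tag{4.2}$$
The construction takes time polynomial in $\sum_iw_i$.

PROOF. There are three steps.

1\. We first make the graph 3-colorable, by a subdivision that Poljak (1974) used for independent sets. Orient the edges of $H$ arbitrarily. Replace each edge $e$, from $u$ to $v$, by a path $u,a_e,b_e,v$. Give the new vertices weight $L=\max_iw_i$, and call the result $(\tilde H,\tilde w)$. The old vertices, the $a_e$ and the $b_e$ form three color classes. We claim that
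$$\pi_d(\tilde H,\tilde w)=\pi_d(H,w)+dL|E(H)|.\tag{4.3}$$

A packing of $H$ extends by $U_{a_e}=U_v$ and $U_{b_e}=U_v^\perp$, so the left side is at least the right side. Conversely, take a packing of $\tilde H$ and put $\delta_e=d-\dim U_{a_e}-\dim U_{b_e}\geq 0$. Both $U_v$ and $U_{a_e}$ lie in $U_{b_e}^\perp$, where $U_{a_e}$ has codimension $\delta_e$. Hence $U_v\cap U_{a_e}$ has codimension at most $\delta_e$ in $U_v$. It is also orthogonal to $U_u$.

Intersect each $U_v$ with the spaces $U_{a_e}$ of all edges directed to $v$. This gives a packing of $H$ and loses at most $L\sum_e\delta_e$ in value on the old vertices. The new vertices contributed $L\sum_e(d-\delta_e)$, and (4.3) follows.

For each $e$, add $a_e$ to $J$ if $u\notin J$, and add $b_e$ otherwise. This gives an independent set $\tilde J$ of weight $w(J)+L|E(H)|$. By (4.3),
$$\pi_d(\tilde H,\tilde w)=d\,\tilde w(\tilde J)+\Delta_d.$$

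2\. Put $n=|V(\tilde H)|$ and
$$\mu_i=\begin{cases}10n\tilde w_i+3,&i\in\tilde J,\\ 10n\tilde w_i-3,&i\notin\tilde J.\end{cases}$$
Let $\Gamma$ have $\mu_i$ copies of each vertex $i$, two copies being adjacent exactly when their originals are. It inherits the 3-coloring.

Let $d=3k$. Placing the matrices of the copies of $i$ side by side, we view a point of $R_{d,k}(\Gamma)$ as a family of $d\times k\mu_i$ matrices whose column spaces form a packing of $\tilde H$. Fix dimensions $r=(r_i)$ that occur in some packing, and put
$$\eta(r)=\sum_{i\in\tilde J}(d-r_i)+\sum_{i\notin\tilde J}r_i,\qquad F(r)=10nk\sum_i\tilde w_ir_i+d^2|\tilde J|.$$
Since $k\mu_i\geq d$, every packing occurs as a family of column spaces. The points with prescribed column spaces of dimensions $r$ form a set of dimension
$$k\sum_i\mu_ir_i=F(r)-d\,\eta(r).\tag{4.4}$$
The column spaces themselves range over a subset of a product of Grassmannians, of dimension at most
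$$\sum_ir_i(d-r_i)\le d\,\eta(r).$$
The terms $\pm3$ in $\mu_i$ were chosen to offset this contribution. It follows that the points with rank vector $r$ form a set whose dimension lies between $F(r)-d\,\eta(r)$ and $F(r)$.

3\. Put $h=30n\,\tilde w(\tilde J)+9|\tilde J|$. By step 1 the largest value of $F$ is $hk^2+10nk\Delta_{3k}$. Also $d\,\eta(r)\le nd^2=9nk^2$. Hence
$$0\le hk^2+10nk\Delta_{3k}-\dim R_{3k,k}(\Gamma)\le9nk^2.$$
The packing given by $\tilde J$ has $\eta=0$ and $F=hk^2$, so $\dim R_{3k,k}(\Gamma)\ge hk^2$. Now take $G=G(\Gamma)$ and $g=\nu(G)+3|V(\Gamma)|-h$, and apply Lemma 2.3. $\square$

**5. Scalar variables.** The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to real solvability of a system of polynomial equations with integer coefficients. It contains NP. By Abrahamsen, Adamaszek and Miltzow (2022), it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all unknowns in $[\frac12,2]$.

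A *line representation* of a graph is a packing in $\mathbb R^3$ in which every subspace has dimension one. Different vertices may receive the same line. Results close to the following lemma were proved by Herrmann, Sokoli and Ziegler (2013) and Dawar and Shah (2026). We prove the form that we need, using von Staudt's geometric arithmetic, the 13 lines of Yu and Oh (2012) and an eight-vertex graph that goes back to Kochen and Specker (1967).

**LEMMA 5.1.** Deciding whether a graph has a line representation is $\exists\mathbb R$-hard.

PROOF. We name lines by spanning vectors. Three vertices can be required to be coplanar by giving them a new common neighbor.

*Coordinates.* Take a triangle $e_1,e_2,e_3$ and triangles $e_l,f_l^+,f_l^-$ for $l=1,2,3$. Require coplanarity of the four triples $(f_1^\pm,f_2^\pm,f_3^\pm)$ with an odd number of minus signs. We may take the $e_l$ to be the coordinate axes. Then
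$$f_1^+=(0,c_1,s_1),\qquad f_2^+=(s_2,0,c_2),\qquad f_3^+=(c_3,s_3,0),$$
and $f_l^-$ arises on replacing $(c_l,s_l)$ by $(s_l,-c_l)$. The four conditions read
$$s_1s_2s_3=c_1c_2c_3,\quad s_1c_2c_3=c_1s_2s_3,\quad c_1s_2c_3=s_1c_2s_3,\quad c_1c_2s_3=s_1s_2c_3 .$$
If $s_1$ or $c_1$ were zero, then $c_2c_3$, $c_2s_3$, $s_2c_3$ and $s_2s_3$ would all vanish, which is impossible. By symmetry all six numbers are nonzero. The equations then say that the ratios $s_l/c_l$ are $\pm1$ with product 1. After reflecting one axis if necessary, all three ratios are 1. Thus the representation exists and is unique up to an orthogonal map, and we may assume
$$f_1^+=(0,1,1),\qquad f_2^+=(1,0,1),\qquad f_3^-=(1,-1,0).$$
We say that a vertex *stores* $x$ if its line is $A_x=(x,0,1)$. In particular, $f_2^+$ stores 1.

*Inputs.* Take a new neighbor $u$ of $e_2$ and two new triangles $p_1,p_2,p_3$ and $q_1,q_2,q_3$. Join $p_3$ to $q_3$, join $u$ to $p_1$ and $q_1$, and join $e_1$ to $p_2$ and $q_2$. If $u$ and $e_1$ had the same line, the adjacent vertices $p_3$ and $q_3$ would both have that line. So $u$ stores a real number.

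Every $x$ with $|x|\le\frac13$ can be stored in this way. Indeed, the edges just added among $u$, $e_1$ and the two triangles are respected by
$$u=(1,1,\theta),\quad p_1=(0,\theta,-1),\quad p_2=(0,1,\theta),\quad p_3=(1,0,0),$$
$$e_1=(\theta,\theta,-1),\quad q_1=(\theta,0,-1),\quad q_2=(1,0,\theta),\quad q_3=(0,1,0).$$
As $\theta$ runs from 0 to 1, the cosine of the angle between $u$ and $e_1$ runs from 0 to $\frac13$. For a suitable $\theta$, an orthogonal map therefore carries these two lines to $A_x$ and the first axis.

*Arithmetic.* Write $[A,B]$ for the plane spanned by two distinct lines. Two coplanarity conditions force a new vertex to be the intersection of two distinct such planes. From $A_x$ and $A_y$ we construct in turn
$$\begin{aligned}
B&=[A_y,f_3^-]\cap[e_2,e_3]=(0,y,1),\\
C&=[A_x,e_2]\cap[B,e_1]=(x,y,1),\\
D&=[A_x,f_1^+]\cap[e_1,e_2]=(x,-1,0),\\
A_{x+y}&=[C,f_3^-]\cap[e_1,e_3],\\
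A_{xy}&=[B,D]\cap[e_1,e_3].
\end{aligned}$$
For all real $x$ and $y$, the lines in each bracket are distinct, and so are the planes in each intersection. Finally, $A_x,A_y,e_2$ are coplanar exactly when $x=y$.

Now take a system of the kind described before the lemma. Replace each restriction $x\in[\frac12,2]$ by the equations $x+x=1+\xi^2$ and $x+\zeta^2=1+1$, with new unknowns $\xi,\zeta$. All real solutions of the enlarged system have coordinates in $[-2,2]$. Express each unknown as six times an input, compute both sides of each equation, and require them to be equal. The resulting graph has linear size. It has a line representation exactly when the system has a solution. $\square$

**THEOREM 5.2.** Deciding whether $\mathrm{df}(G)\le t$ is $\exists\mathbb R$-complete, both for reciprocal graphs and for $\mathscr D_3$.

PROOF. Adjoining the inverse of each $Q_c$ as a new unknown identifies $\prod_cR_c$ with a real algebraic set defined by polynomially many quadratic equations. Deciding whether such a set has dimension at least a given number is in $\exists\mathbb R$ [Koiran (1999)]. Membership now follows from (2.1).

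For hardness we need to force the subspaces of a packing to be lines. We use a compactness argument due to Pitowsky (1998). By the theorem of Gleason (1957), a nonnegative function on the lines of $\mathbb R^3$ with the same sum over every orthogonal triple is given by a quadratic form on unit vectors. In particular, it is continuous. So if its values lie in $\{0,1,2,3\}$ and the common sum is 3, it is identically 1.

Fix a line $\rho$. The space of all functions from the lines to $\{0,1,2,3\}$ is compact in the product topology. Hence there is a *finite* set $\mathscr T$ of orthogonal triples such that every function with sum 3 on each member of $\mathscr T$ has value 1 at $\rho$. Let $K$ be the graph on the lines occurring in $\mathscr T$ that joins two lines when they belong to a common member. Weight each line by the number of members containing it. The weighted graph $K$ contains $\rho$ and is fixed once and for all.

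Given a graph $H_0$, form $(H,w)$ by attaching a copy of $K$ to each vertex, identifying that vertex with $\rho$. The value of a packing in $\mathbb R^3$ is the sum, over all copies of all triples, of the three dimensions in the triple. So it is at most $N=3|\mathscr T||V(H_0)|$. If it equals $N$, each triple has sum 3, and every vertex of $H_0$ receives a line. Conversely, a line representation of $H_0$ extends to one of $H$ by rotating the copies of $K$, and this has value $N$. Thus $H_0$ has a line representation exactly when $\pi_3(H,w)=N$.

Apply Proposition 4.1 with $J=\varnothing$ and $k=1$, so that $\Delta_3=\pi_3(H,w)$. Put $t=g-10nN+9n$. If $\pi_3=N$, then (4.1) gives $\mathrm{df}(G)\le t$. If $\pi_3\le N-1$, it gives $\mathrm{df}(G)\ge t+n$. Lemma 5.1 completes the proof. $\square$

**6. Vector variables.** For each fixed $k$, the number $\mathrm{df}_k(G)$ is computable. To study the whole sequence we need a result on nonlocal games.

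A *game* consists of finite sets of questions and answers, a rational probability distribution $\lambda$ on pairs $(x,y)$ of questions, and a set of *losing* quadruples $(x,y,a,b)$, where $a$ and $b$ are answers. A *strategy* consists of orthogonal projections $P^x_a$ on some $\mathbb C^D$, with $1\le D<\infty$, such that $\sum_aP^x_a=I$ for each $x$. With $\tau$ denoting the trace divided by $D$, its *loss* is
$$\sum_{(x,y,a,b)\text{ losing}}\lambda(x,y)\,\tau(P^x_aP^y_b).$$
We use the theorem MIP\* = RE of Ji, Natarajan, Vidick, Wright and Yuen (2020) in the following form, which is contained in Bowen, Chapman and Vidick (2025), Theorem 1.1.

> There is an algorithm that assigns a game to each Turing machine. If the machine halts, some strategy has loss 0. If it does not halt, every strategy has loss at least $\frac12$.

The passage from a game to a graph in the next proof is that of Mančinska, Roberson and Varvitsiotis (2016). Mančinska, Spaas and Spirig (2025) used it to prove undecidability for independent set games.

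**THEOREM 6.1.** There is an algorithm that assigns to each Turing machine a graph $G\in\mathscr D_3$ and an integer $g$ with the following properties.

(i) If the machine does not halt, $\mathrm{df}_k(G)=gk^2$ for all $k\ge1$.

(ii) If it halts, $\mathrm{df}_k(G)\le(g-1)k^2$ for all sufficiently large $k$.

PROOF. Let the game of the machine have $q$ questions. Call $(x,a)$ and $(y,b)$ *incompatible* if $\lambda(x,y)>0$ and $(x,y,a,b)$ is losing, or if this holds with the two pairs interchanged. The vertices of a graph $H_0$ are the pairs that are not incompatible with themselves. Two distinct vertices are joined if they are incompatible or have the same question.

Form $H$ by adding a vertex $o$ adjacent to all of $H_0$. Give $o$ weight $8q-1$ and every other vertex weight 8. Let $G$, $g$ and $n$ be given by Proposition 4.1 with $J=\{o\}$.

(i) Suppose the machine does not halt. We first show that every packing of $H_0$ in $\mathbb R^d$ satisfies
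$$\sum_{(x,a)}\dim U_{x,a}\le\bigl(q-\tfrac14\bigr)d.\tag{6.1}$$
Suppose one does not. Let $P^x_a$ be the projection onto $U_{x,a}$, acting on $\mathbb C^d$, and put $P^x_a=0$ if $(x,a)$ is not a vertex. Then $S^x=I-\sum_aP^x_a$ is a projection, and $\sum_x\tau(S^x)<\frac14$. For each $x$, add $S^x$ to one of the $P^x_a$. This gives a strategy.

Fix $(x,y)$ with $\lambda(x,y)>0$ and expand the sum over its losing quadruples. The terms $\tau(P^x_aP^y_b)$ vanish by the definition of $H_0$. The other terms each involve $S^x$ or $S^y$. Since a product of two projections has nonnegative trace, they add up to at most $\tau(S^x)+\tau(S^y)<\frac12$. The strategy thus has loss less than $\frac12$. This contradiction proves (6.1).

Now take a packing of $H$ with $\dim U_o=r$. The other subspaces form a packing of $H_0$ in $U_o^\perp$. By (6.1) the value is at most
$$(8q-1)r+(8q-2)(d-r)\le d\,w(J).$$
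So $\Delta_d=0$ for every $d$, and (4.1) and (4.2) give $\mathrm{df}_k(G)=gk^2$.

(ii) Suppose the machine halts, and take a strategy with loss 0 on $\mathbb C^D$. Two projections whose product has trace 0 have orthogonal ranges. So $P^x_a=0$ unless $(x,a)$ is a vertex, and adjacent vertices have orthogonal ranges. Regarding $\mathbb C^D$ as $\mathbb R^{2D}$, we obtain a packing of $H_0$ of total dimension $2Dq$.

Direct sums of this packing give a packing in $\mathbb R^d$ of total dimension at least $q(d-2D)$. With $U_o=0$ it follows that
$$\Delta_d\ge8q(d-2D)-(8q-1)d=d-16qD.$$
Hence $\Delta_{3k}\ge k$ for $k\ge8qD$. For these $k$, (4.1) gives $\mathrm{df}_k(G)\le(g-n)k^2$. $\square$

**COROLLARY 6.2.** The following statements hold for the class $\mathscr D_3$.

(i) It is undecidable whether $G$ satisfies (1.1).

(ii) Among the graphs that violate (1.1), the least $k$ at which it fails is not bounded by any computable function of $|V|$.

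(iii) Neither the upper nor the lower limit of $\mathrm{df}_k(G)/k^2$ can be computed to within $\frac13$.

PROOF. By Theorem 6.1, the machine runs forever exactly when $\mathrm{df}(G)=g$ and (1.1) holds. The first condition is decidable, so the second is not. A bound as in (ii) would reduce (1.1) to finitely many computations of dimension. In (iii), both limits equal $g$ if the machine runs forever, and both are at most $g-1$ if it halts. $\square$

**7. Faithful distributions.** A $G$-Markov distribution is *faithful* if, for disjoint subsets of $V$, it satisfies $a\perp b\mid s$ only when the Markov property requires it. One might suspect that our results are caused by unfaithful distributions, since zero columns played a part in the proofs. This is so for scalar variables and two vertices, but not for three.

Let $G$ be directed. Each independence not required by $G$ fails for some system on $G$ [Spirtes (1995) and Koster (1996), Theorem 6.1]. Conditional covariances are rational functions of the parameters, so almost all systems are faithful. The faithful distributions form a relatively open semialgebraic subset of $\mathscr P_k^*(G)$. Let $\mathrm{df}_k^\circ(G)$ be its codimension among all covariance matrices. Clearly $\mathrm{df}_k^\circ\ge\mathrm{df}_k$.

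**THEOREM 7.1.** (i) If $G$ is directed and its cycle components have at most two vertices, then
$$\mathrm{df}_1^\circ(G)=\nu(G)+\sum_c\bigl(|\mathrm{cl}(c)|-\kappa(\Gamma_c)\bigr).$$

(ii) Deciding whether $\mathrm{df}_1^\circ(G)\le t$ is $\exists\mathbb R$-hard in $\mathscr D_3$.

(iii) If $G$ is directed, $\mathrm{df}_k^\circ(G)/k^2$ and $\mathrm{df}_k(G)/k^2$ have the same upper limit and the same lower limit. In particular, Corollary 6.2(iii) holds for $\mathrm{df}_k^\circ$.

PROOF. (i) If the column of $\alpha\in\mathrm{bd}(c)$ in $Q^{(c)}$ is zero, then $\alpha\perp c\mid\mathrm{bd}(c)\setminus\{\alpha\}$, and the distribution is not faithful. So the faithful parameters form a nonempty open subset of the parameters without zero columns. The latter form a manifold, to whose codimension $c$ contributes $|\mathrm{cl}(c)|-\kappa(\Gamma_c)$. For a pair this is the case $T=\varnothing$ in the proof of Theorem 3.1. For a single vertex, $\Gamma_c$ has no edges and the contribution is 0. The count in Theorem 2.1 now gives the formula.

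(ii) We use the graph $G=G(\Gamma)$ and the number $t$ from the proof of Theorem 5.2. It suffices to show that $\mathrm{df}_1^\circ(G)\le t$ when $H_0$ has a line representation. In that case $\tilde H$ has an optimal packing in which no subspace is zero. For $i\in V(\Gamma)$, let $U_i$ be the subspace of the vertex of which $i$ is a copy.

Let $c=\{y_1,y_2,y_3\}$. Let $\mathscr L$ be the set of parameters in which the column of each $i\in V(\Gamma)$ in $Q^{(c)}$ lies in $U_i$, all other entries being free. Apart from the nonsingularity conditions, $\mathscr L$ is a vector space. By (4.4), it is large enough on its own to give the upper bound in (4.1). So we need only show that almost all its points are faithful.

By rationality, it is enough to show that each independence not required by $G$ fails somewhere in $\mathscr L$. We may restrict attention to statements $\alpha\perp\beta\mid s$. Indeed, a statement about sets that is not required fails for some system, and by normality it then fails for some pair of their elements.

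Fix such a statement. Form $G'$ from $G$ by deleting all arrows from $V(\Gamma)$ into $c$, except those leaving $\alpha$ or $\beta$. Delete those too if $\alpha$ and $\beta$ are nonadjacent vertices of $\Gamma$. We claim that $G'$ does not require the statement either.

If $\{\alpha,\beta\}\cup s$ misses $c$, the subgraph on its anterior set is unchanged. Otherwise that anterior set is $V$ in both graphs, since every vertex of $\Gamma$ has a nonadjacent copy and hence a child $z_{ij}$. Take a shortest path from $\alpha$ to $\beta$ in $G^m$ avoiding $s$. Every vertex outside $V(\Gamma)$ is adjacent to all others in $G^m$. So there are three possibilities:

- the path lies in $V(\Gamma)$;
- it is a single edge with an end outside $V(\Gamma)$;
- it is $\alpha,v,\beta$, where $v\notin V(\Gamma)$ and $\{\alpha,\beta\}$ is an edge of $\Gamma$.

In the first case its edges come from common children $z_{ij}$. In the other two cases the arrows leaving $\alpha$ and $\beta$ were kept. So the path survives in $(G')^m$, which proves the claim.

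Some system on $G'$ therefore violates the statement. In its matrix $Q^{(c)}$ (Remark 2.1), at most two columns indexed by $V(\Gamma)$ are nonzero. If there are two, they are orthogonal and belong to adjacent vertices of $\Gamma$. Since the $U_i$ are nonzero, an orthogonal left factor moves these columns into their subspaces. The distribution of the system thus comes from a point of $\mathscr L$.

(iii) Fix a faithful scalar distribution. Given any member of $\mathscr P^*_{k-1}(G)$, append an independent vector with this distribution, one coordinate at each vertex. Conditional covariances of the result are direct sums of those of the two parts, so it is $G$-Markov and faithful. The faithful part of $\mathscr P_k^*(G)$ thus contains a copy of $\mathscr P_{k-1}^*(G)$, and
$$\mathrm{df}_k(G)\le\mathrm{df}_k^\circ(G)\le\mathrm{df}_{k-1}(G)+k|V|^2 .$$
Dividing by $k^2$ gives the result. $\square$

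EXAMPLE 1 (Continued). For scalar variables we have $\mathrm{df}_1^\circ=\binom{q+1}2+q$, whereas $\mathrm{df}=\binom{q+1}2+\min(q,2)$. The two counts differ as soon as the equation for $Y_1$ contains three exogenous variables.

**8. Open problems.** We do not know whether (1.1) is decidable in $\mathscr D_2$. Example 1 shows that it can fail there, but our reduction needs the third color in step 1 of Proposition 4.1. Nor do we know whether $\mathrm{df}_k(G)/k^2$ always converges, which is why Corollary 6.2 refers to upper and lower limits.

All our results concern normal distributions. For cross classifications, the degrees of freedom of a chain graph model are a polynomial in the numbers of levels. For reciprocal graphs, the normalization in Koster (1996), Theorem 3.4(vii), can constrain many boundary variables jointly, so Theorem 2.1 does not carry over directly. It remains to be seen whether one can decide if such a polynomial exists for a given reciprocal graph.
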